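# On the Limits of Personalizing Rewards Programs Without a Loyalty Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hssaine, Hu and Pike-Burke (2025) showed that personalized redemption thresholds earn at most $\pi^2/6$ times as much as the best single threshold in a "Buy $N$, Get One Free" program. A seller can, however, publish one rule for everyone and let that rule react to each customer's history, for instance through status tiers or bonus points. We determine how far such rules can improve the constant when they never devalue a customer's card and impose no *loyalty penalty*, meaning that extra purchases never reduce the number of free items received. The answer depends on memory. With a bounded number of states per customer, the constant $\pi^2/6$ cannot be improved at all, even by rules that are randomized, change arbitrarily over time, and are tuned to the population. With unbounded memory, the best constant is exactly $3/2$, and it is attained by one deterministic program that needs no demand information. If loyalty penalties are allowed, $S$ states suffice for a factor of $1+O(\sqrt{\log S/S})$.

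**Keywords:** revenue management, rewards programs, personalization, loyalty penalty, finite memory

## 1. Introduction

In a "Buy $N$, Get One Free" (BNGO) program, customers buy more often as they approach a reward. The strength of this *points pressure* varies across customers, and so does the revenue-maximizing threshold $N$. Hssaine, Hu and Pike-Burke (2025), henceforth HHP, proved that giving everyone the same threshold costs at most a factor of $\pi^2/6\approx1.64$, and that this factor is tight.

Two of their reasons for avoiding personalization are that a common program can be advertised publicly, and that personalized terms may punish the customers who buy most. Neither reason forces the seller to use a single threshold. A rulebook with tiers, streak bonuses and seasonal promotions is also public. It can nonetheless treat customers differently, because they generate different histories. This leads to two questions:

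> *How much of the value of personalization can one public rule recover without ever penalizing a purchase? How much must that rule remember about each customer?*

We keep HHP's behavioral model and benchmark, and allow the number of points a customer still needs to be any function of her own history and the date. Progress on her current card may never be taken away. A program is *penalty-free* if adding purchases to a history never lowers the number of free items received by any date.

### 1.1 Main Contributions

The table gives the worst-case ratio of the personalized revenue to that of the best program in each class.

| | $S$ states per customer, $S\to\infty$ | Unbounded memory |
|---|---|---|
| Penalty-free | $\pi^2/6$ | $3/2$ |
| Penalties allowed | $1$ | $1$ |

**A lower bound for all bounded-memory programs.** Our main result is that HHP's constant is optimal among all penalty-free programs with bounded memory (Theorem 1). For each $S$, we construct a population on which no such program with $S$ states improves on the factor $\pi^2/6$ by more than an arbitrarily small amount. The proof shows that, at most time scales, these programs behave like a uniform price.

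**The exact value of unbounded memory.** Without a memory bound, the constant improves to $3/2$ and no further (Proposition 1 and Theorem 2). Our program earns two thirds of the personalized revenue from each individual customer. It never asks for more than two purchases per reward.

**The role of the loyalty penalty.** Bounded memory alone is no obstacle. A finite ladder of status levels, which does penalize some purchases, earns nearly the full personalized revenue from every customer (Theorem 3).

**Paper organization.** Section 2 presents the model. Sections 3–5 contain the three results, and Section 6 concludes. Proofs omitted from the text are in the appendices.

### 1.2 Related Literature

**Rewards programs and personalization.** The closest work is HHP, whose BNGO model builds on Liu et al. (2021). Their lower bound covers single thresholds, and they leave tier-based programs for future work. Our hard instances adapt the cutoff customers and equal-revenue weights of their tight examples. Elmachtoub et al. (2021) bound the value of personalized prices. Acquisti and Varian (2005) show that a monopolist with commitment does not gain from conditioning prices on purchase history in their baseline model. Their conclusion rests on strategic buyers. Ours concerns nonstrategic customers and a constraint on the seller.

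**Learning under memory and monotonicity constraints.** Our ladder uses the rare randomized transitions of Hellman and Cover (1970). Its comparison of marginal and average rates is that of Charnov's (1976) marginal value theorem. Cover (1969) showed that time-varying rules let a few states solve some testing problems with vanishing error, which is one reason to allow such rules in our lower bound. Our penalty-free program learns only in designated periods, like the exploration-separated mechanisms of Babaioff et al. (2014).

**Regularity of sequences.** One step of our lower bound is the martingale argument behind the local repetition lemma of Feige et al. (2014); see also Axenovich et al. (2013). We use it to approximate a time-varying automaton locally by a homogeneous Markov chain.

## 2. Preliminaries

**Technical notation.** We write $[n]=\{1,\dots,n\}$ and compare sequences coordinatewise.

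**Behavioral model.** In period $t$, a customer sees her *distance* to redemption $\tau_t\in\{0,1,2,\dots\}\cup\{\infty\}$, where $\infty$ means that no reward is on offer. Given the past, she acquires the product ($x_t=1$) with probability $\phi(\tau_t)$, and is otherwise *idle* ($x_t=0$). The product is free if $\tau_t=0$ and costs one unit otherwise. Her type $\phi$ is a non-increasing function with $\phi(\infty)=\lim_{\tau}\phi(\tau)>0$.

By HHP's Proposition 1, a fixed threshold $N$ yields long-run revenue
$$R(N)=\frac{N}{C(N)},\qquad C(N)=\sum_{\tau=0}^N\frac1{\phi(\tau)}.$$
Let $R^*=\sup_{N\ge1}R(N)$. This covers the option of offering no program, since $R(N)\to\phi(\infty)$. Because $(N+1)/C(N)$ is non-increasing,
$$R(\min\{N,L\})\ \ge\ \tfrac{L}{L+1}R(N)\qquad\text{for all }N,L\ge1.\tag{1}$$

An *instance* consists of finitely many types $\phi_k$ with population shares $\rho_k$. Its personalized revenue is $\mathcal R^{\rm pers}=\sum_k\rho_kR_k^*$. HHP's Theorem 1, with their cap on thresholds sent to infinity, gives
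$$\mathcal R^{\rm pers}\le\frac{\pi^2}6\,\sup_N\sum_k\rho_kR_k(N).\tag{2}$$

**Programs.** A *program* $\Pi$ specifies $\tau_t$ as a function of $t$, the history $x_1,\dots,x_{t-1}$, and an independent random seed. It does not observe the type. We require every program to be *devaluation-free*: for every seed and history,
$$\tau_{t+1}\le\tau_t-x_t\qquad\text{unless }(\tau_t,x_t)=(0,1).\tag{3}$$
Let $F_t(x)=\sum_{s\le t}x_s\mathbf 1\{\tau_s=0\}$ count the free items received along history $x$.

**Definition 1.** A program is *penalty-free* if, for every seed, $x\ge x'$ implies $F_t(x)\ge F_t(x')$ for all $t$.

**Definition 2.** A program *has $S$ states* if, for every seed, it can be written as $\tau_t=\tau_t(z_t)$ and $z_{t+1}=f_t(z_t,x_t)$, with $z_t\in[S]$ and $z_1$ fixed. Both functions may depend arbitrarily on $t$ and the seed.

**Example 1.** A single threshold $N$ has $N+1$ states. It is penalty-free because $F_t(x)=\lfloor(x_1+\dots+x_t)/(N+1)\rfloor$. A calendar of double-points days needs no extra states. Finitely many tiers or bounded streak counters need finitely many.

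**Objective.** Let $R_T(\Pi,\phi)$ be the expected revenue per period over the first $T$ periods, and let $R(\Pi)=\limsup_T\sum_k\rho_kR_T(\Pi,\phi_k)$. The worst-case *value of personalization* over a class $\mathcal C$ of programs is
$$\mathrm{VoP}(\mathcal C)=\sup_{\text{instances}}\ \frac{\mathcal R^{\rm pers}}{\sup_{\Pi\in\mathcal C}R(\Pi)}.$$
As in HHP, the program may be chosen with full knowledge of the instance. We write $\mathcal{PF}$ for the penalty-free programs, $\mathcal P_S$ for the programs with $S$ states, and $\mathcal{PF}_S$ for their intersection.

**Discussion of modeling assumptions.** Condition (3) protects the current card but lets the next card be longer. HHP's learning algorithm never raises the threshold, except to terminate the program. Some condition of this kind is necessary: otherwise the seller could display $\tau_t=1$ forever, give nothing away, and earn $\phi(1)\ge R^*$. Penalty-freeness is imposed for every seed, so a purchase cannot hurt a customer even in hindsight. Finally, as in HHP, customers react only to the displayed distance and do not anticipate later changes.

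## 3. On the Limited Value of Bounded Memory

**Theorem 1.** *For every $S\ge2$,*
$$\frac{\pi^2}6\ \le\ \mathrm{VoP}(\mathcal{PF}_S)\ \le\ \frac{S}{S-1}\cdot\frac{\pi^2}6 .$$

**Interpretation of the bound.** The upper bound is achieved by single thresholds. Thus, as $S$ grows, the best worst-case guarantee of all penalty-free rules with $S$ states is that of an ordinary stamp card. The proof is in Appendix A.

**Proof sketch.** We take $K$ types, where type $k$ buys mainly when her distance is at most $k$, and higher types shop much more often. We then replicate this population at many time scales.

The proof has three steps. First, at most scales and dates, a program with $S$ states acts like a Markov chain that moves only upon acquisitions. Second, this chain cannot give a higher type a smaller fraction of free items. If it did, we could insert the same loops of purchases into two ordered histories until the smaller history had more free items. Third, by (3), type $k$ keeps buying at her normal rate only if about a $1/(k+1)$ fraction of her items, or more, is free. The lowest type that is served therefore caps the effective price for all higher types, exactly as under a single threshold.

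## 4. Penalty-Free Programs with Unbounded Memory

### 4.1 Lower Bound

**Proposition 1.** $\mathrm{VoP}(\mathcal{PF})\ge3/2$.

*Proof.* Take two types with equal shares. Let $\phi_1(0)=\phi_1(1)=1$, let $\phi_1(\tau)=\delta$ for $\tau\ge2$, and let $\phi_2\equiv1$. Then $\mathcal R^{\rm pers}\ge3/4$.

Use the same seed for both types. Type 2 has the all-ones history $\mathbf 1$ and pays $T-F_T(\mathbf 1)$. By (3), type 1, with history $x$, makes at most $F_T(x)+1\le F_T(\mathbf 1)+1$ purchases at distance one. In expectation she makes at most $\delta T$ other paid purchases. Hence $R(\Pi)\le(1+\delta)/2$. Let $\delta\to0$. ∎

### 4.2 An Optimal Program

**Program description.** The program makes two separate decisions. The *number* of rewards in a season is an allowance that increases with the customer's observed demand for free items. The *card* on which she earns them is personalized. Any allowance she fails to earn is given to her in the next season, so a longer card does not reduce her allowance.

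Season $j=1,2,\dots$ lasts $j$ periods. Season $i^2$ is the $i$-th *test season*, and all other seasons are *ordinary*. Test $i$ has target distance $n_i=i\bmod3$. Its outcome $y_i$ is the value of $x_t$ in the last period of that season.

> **Algorithm 1 (Allowance).** Track the number $F$ of free items received, and the number $c$ of purchases made at finite positive distance since the last free item. Initialize $N=1$. In season $j$:
>
> 1. Let $Y_j=\sum_{i^2<j}y_i$. For $n\in\{0,1,2\}$, set
> $$\hat\phi_j(n)=\frac{1+\sum_{i^2<j}y_i\mathbf 1\{n_i=n\}}{1+\sum_{i^2<j}\mathbf 1\{n_i=n\}},\qquad \hat s_n=\frac1{\hat\phi_j(n)}.$$
> 2. If the season is ordinary, switch $N$ from 1 to 2 if $\hat s_2<\hat s_0+\hat s_1$, and from 2 to 1 if $\hat s_2>2\hat s_0+\hat s_1$. Then set $N_j=N$ and $a_j=\lfloor j\hat\phi_j(0)/3\rfloor$. If instead $j=i^2$, set $N_j=n_i$ and $a_j=1$.
> 3. Set the *floor* $\underline F_j=\sum_{i<j}a_i+jY_j$. The *cap* in period $t$ is $\overline F_t=\underline F_j+a_j$, except before the last period of a test season, when it is $\underline F_j$.
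> 4. Display $\tau_t=0$ if $F<\underline F_j$; $\ \tau_t=N_j-c$ if $\underline F_j\le F<\overline F_t$; and $\tau_t=\infty$ otherwise.

**Revenue guarantee.**

**Theorem 2.** *Algorithm 1 defines a devaluation-free and penalty-free program $\Pi$ such that $\liminf_TR_T(\Pi,\phi)\ge\frac23R^*$ for every type $\phi$. Consequently, $\mathrm{VoP}(\mathcal{PF})=3/2$.*

**Proof sketch.** Consuming the allowance takes one third of the customer's time, and one of the two cards uses the remaining time efficiently enough. The term $jY_j$ ensures exact monotonicity. A single extra test purchase lifts a customer's floor to at least the cap she would otherwise have had, at a negligible long-run cost. Appendix B gives the details.

## 5. Allowing Loyalty Penalties

**Theorem 3.** *For every $L\ge2$ and $\phi_{\min}>0$, there is a randomized program with time-invariant rules and $O(L^2\log L)$ states whose long-run revenue is at least $(1-O(1/L))R^*$ for every type $\phi\ge\phi_{\min}$. The implied constants are absolute. Consequently, $\mathrm{VoP}(\mathcal P_S)=1+O(\sqrt{\log S/S})$.*

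The program places the customer on a ladder of card lengths. Paid purchases occasionally move her toward shorter cards, at a rate proportional to her average revenue. One-period tests occasionally move her toward longer cards, at a rate proportional to her purchase probability at the start of a card. These rates balance near her optimal threshold. Buying during a test leads to worse terms, which is a loyalty penalty. The proof is in Appendix C.

## 6. Conclusion

The constant $\pi^2/6$ is a limit for all penalty-free programs with bounded memory. Unbounded memory improves it to $3/2$, and any better worst-case guarantee requires penalizing some purchases.

The proof of Theorem 1 uses compactness, and its instances include very infrequent customers. It does not quantify how many states are needed to beat $\pi^2/6$ when all purchase probabilities exceed a given $\phi_{\min}$. That trade-off remains open, as does the case of customers with short lifetimes.

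## References

Acquisti A, Varian HR (2005) Conditioning prices on purchase history. *Marketing Science* 24(3).

Axenovich M, Person Y, Puzynina S (2013) A regularity lemma and twins in words. *Journal of Combinatorial Theory A* 120(4).

Babaioff M, Sharma Y, Slivkins A (2014) Characterizing truthful multi-armed bandit mechanisms. *SIAM Journal on Computing* 43(1).

Charnov EL (1976) Optimal foraging, the marginal value theorem. *Theoretical Population Biology* 9(2).

Cover TM (1969) Hypothesis testing with finite statistics. *Annals of Mathematical Statistics* 40(3).

Elmachtoub AN, Gupta V, Hamilton ML (2021) The value of personalized pricing. *Management Science* 67(10).

Feige U, Koren T, Tennenholtz M (2014) Chasing ghosts: Competing with stateful policies. arXiv:1407.7635.

Hellman ME, Cover TM (1970) Learning with finite memory. *Annals of Mathematical Statistics* 41(3).

Hssaine C, Hu Y, Pike-Burke C (2025) On the limited cost of consistency in points-based rewards programs. arXiv:2506.03911.

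Liu Y, Sun Y, Zhang D (2021) An analysis of "Buy X, Get One Free" reward programs. *Operations Research* 69(6).

## Appendix A. Section 3 Omitted Proofs

### A.1 Proof of Theorem 1

The upper bound follows from (2), Example 1, and (1) with $L=S-1$. We prove the lower bound.

**The instance.** Fix $K\ge2$ and $\delta,\epsilon\in(0,1)$. For $k\in[K]$, let
$$\psi_k(\tau)=\begin{cases}\delta^{K-k}&\tau\le k,\\ \delta^{K-k+1}&\tau>k,\end{cases}\qquad w_k=\begin{cases}\frac1{k(k+1)}&k<K,\\ 1+\frac1K&k=K.\end{cases}$$
Then $\psi_k(\tau)\le\psi_{k+1}(\tau')$ for all $\tau,\tau'$, and $\sum_{k\ge j}w_k=(j+1)/j$.

For an integer $B$, the types are $\phi_{b,k}=2^{-b}\psi_k$, with $b\in[B]$ and $k\in[K]$. Their shares are $\rho_{b,k}=\gamma w_k2^b\delta^{k-K}$, where $\gamma$ is a normalizing constant. Giving threshold $k$ to type $(b,k)$ shows that
$$\mathcal R^{\rm pers}\ge\gamma B\sum_kw_k\frac k{k+1}=\gamma B\sum_{k=1}^K\frac1{k^2}.$$

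We claim that there exist $B$ and $T_0$ such that, for every deterministic $\Pi\in\mathcal{PF}_S$ and every multiple $T$ of $T_0$,
$$\sum_{b,k}\rho_{b,k}R_T(\Pi,\phi_{b,k})\le\gamma B\,(1+2\sqrt\delta+\epsilon).\tag{4}$$
Conditioning on the seed extends (4) to randomized programs. Rounding $T$ up to a multiple of $T_0$ extends it to $R(\Pi)$. Letting $K\to\infty$ and $\delta,\epsilon\to0$ then proves the theorem.

**Windows.** Let $n\ge2$ be a power of two. In this appendix, $O(\cdot)$ hides constants depending only on $S,K,\delta$. A *dyadic interval* is a set $\{i2^j+1,\dots,(i+1)2^j\}$. A *window of scale $b$* is a dyadic interval $W$ of length $n2^b$. When $\ell=2^b/n^3$ is an integer, we split $W$ into $n^4$ *pieces* of length $\ell$. Define
$$\mathrm{Rev}(W)=\frac1n\sum_kw_k\delta^{k-K}\,\mathbb E\big[\text{paid purchases of type }(b,k)\text{ in }W\big]\in[0,2].$$
A *random window* is obtained by drawing $b$ uniformly from $[B]$, and then $W\subseteq[T]$ uniformly among windows of scale $b$. If $n2^B$ divides $T$, the left side of (4) equals $\gamma B\,\mathbb E_W[\mathrm{Rev}(W)]$.

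Let $\Omega_t$ be the set of states reachable at the start of period $t$. The *truncated distance* of $z\in\Omega_t$ is $\bar\tau_t(z)=\min\{\tau_t(z),K+1\}$.

Call $W$ *regular* if $\ell$ is an integer and there exist a set $Z$ of at most $S$ *labels*, a function $d:Z\to\{0,\dots,K+1\}$, maps $m_t:Z\to Z$ for $t\in W$, and maps $\iota_t:Z\to\Omega_t$ for $t$ in $W$ and the next $\ell+1$ periods, such that:

- **(a)** At least $\ell$ periods precede $W$. A customer idle in the last $\ell$ of them starts $W$ in a state of the form $\iota_t(\zeta)$.
- **(b)** The state $\iota_t(\zeta)$ has truncated distance $d(\zeta)$, and an idle period takes it to $\iota_{t+1}(\zeta)$ whenever the latter is defined.
- **(c)** An acquisition in period $t\in W$, followed by $\ell$ idle periods, takes $\iota_t(\zeta)$ to $\iota_{t+\ell+1}(m_t\zeta)$.
- **(d)** The empirical distribution of $m_t$ on each piece is within Euclidean distance $1/n$ of its empirical distribution $\mu_W$ on $W$.

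By (3), each map $m=m_t$ satisfies
$$1\le d(\zeta)\le K\ \Longrightarrow\ d(m\zeta)<d(\zeta).\tag{5}$$

**Lemma 1.** *For each $n$, there exist $B$ and a multiple $T_0$ of $n2^B$ such that, for every deterministic $\Pi\in\mathcal P_S$ and every multiple $T$ of $T_0$, a random window is regular with probability at least $1-1/n$.*

For a map $m:Z\to Z$, define a transition matrix $P_m$ on tuples $\boldsymbol\zeta=(\zeta^1,\dots,\zeta^K)\in Z^K$ as follows. Draw one uniform $V\in[0,1]$, and apply $m$ to each coordinate $k$ with $V\le\psi_k(d(\zeta^k))$. Put $P_\mu=\sum_m\mu(m)P_m$ and
$$r(\boldsymbol\zeta)=\sum_kw_k\delta^{k-K}\psi_k(d(\zeta^k))\,\mathbf 1\{d(\zeta^k)>0\}.$$

Applying a map to a label with $d=0$ counts as a free item. For $k<K$, a tuple is *$k$-exploitable* by a set of maps $\mathcal A$ if some sequence of at most $S^K$ maps from $\mathcal A$, each applied to all coordinates, returns the tuple to itself and gives coordinate $k$ more free items than coordinate $k+1$. Let $X(\mathcal A)$ be the set of tuples that are $k$-exploitable for some $k$. Let $\mathcal A_W$ be the set of maps that occur in every piece of $W$.

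**Lemma 2.** *Let $\Pi\in\mathcal{PF}_S$ be deterministic. Each regular window has a distribution $\sigma_W$ on $Z^K$ such that:*

1. $\mathrm{Rev}(W)=\mathbb E_{\sigma_W}[r]+O(1/n)$;
2. $\|\sigma_WP_{\mu_W}-\sigma_W\|_1=O(1/n)$;
3. $\mathbb E_W\big[\mathbf 1\{W\text{ regular}\}\,\sigma_W(X(\mathcal A_W))\big]=O(1/n)$.

**Lemma 3.** *Let $\mu$ be a distribution on maps satisfying (5). If $\sigma P_\mu=\sigma$ and $\sigma(X(\operatorname{supp}\mu))=0$, then $\mathbb E_\sigma[r]\le1+2\sqrt\delta$.*

These lemmas are proved in Sections A.2–A.4.

**Combining the lemmas.** Suppose the claim is false. Then for each $n$, with $B$ and $T_0$ from Lemma 1, some program and horizon violate (4). Since $\mathrm{Rev}\le2$, a random window satisfies $\mathrm{Rev}(W)>1+2\sqrt\delta+\epsilon/2$ with probability at least $\epsilon/4$. By Lemma 1, part 3 of Lemma 2, and Markov's inequality, for all large $n$ some such window $W_n$ is regular and has $\sigma_{W_n}(X(\mathcal A_{W_n}))\le n^{-1/2}$.

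Identify $Z$ with $[|Z|]$. Pass to a subsequence along which $Z$, $d$ and $\mathcal A_{W_n}=\mathcal A$ are constant, $\mu_{W_n}\to\mu$, and $\sigma_{W_n}\to\sigma$. Property (d) gives $\operatorname{supp}\mu\subseteq\mathcal A$. Moreover, $\sigma(X(\mathcal A))=0$. Lemma 2 gives $\sigma P_\mu=\sigma$ and $\mathbb E_\sigma[r]\ge1+2\sqrt\delta+\epsilon/2$. This contradicts Lemma 3. ∎

### A.2 Proof of Lemma 1

**A monotone potential.** For an interval of periods $J=[u,v)$, let $I(J)\subseteq\Omega_v$ be the image of $\Omega_u$ under idling throughout $J$. Define the integer
$$\Phi(J)=\sum_{z\in I(J)}\big(1+\bar\tau_v(z)\big)\ \le\ S(K+2).$$
Extending $J$ to the left can only shrink $I(J)$. Extending it to the right can only merge states and, by (3), lower distances. Hence $J'\subseteq J$ implies $\Phi(J)\le\Phi(J')$.

Fix an integer $H$. For $i\ge1$, split each dyadic interval $J$ of length $2^{iH}$ into $2^H$ *atoms* of length $a=2^{(i-1)H}$. Call $J$ *rigid* if every atom has potential $\Phi(J)$. Let $\Phi_i$ be the average potential of the dyadic intervals of length $2^{iH}$ in $[T]$. The fraction of these that are not rigid is at most $2^H(\Phi_{i-1}-\Phi_i)$. These fractions therefore sum, over $i$, to at most $2^HS(K+2)$.

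**Labels in a rigid interval.** Let $J=[u,v)$ be rigid. Every subinterval that contains an atom has potential $\Phi(J)$. For $u+a\le t\le v$, put $Z_t=I([u,t))$.

Idling maps $Z_t$ onto $Z_{t+1}$. The potentials are equal, so this map is a bijection that preserves truncated distances. If $[t',t)\subseteq J$ has length at least $2a$, it contains an atom. Since $I([t',t))\supseteq Z_t$ and the potentials are equal, $I([t',t))=Z_t$. Thus $2a$ idle periods bring any reachable state into $Z_t$.

Set $Z=Z_v$ and $d=\bar\tau_v$, and let $\iota_t$ be the inverse of the idle bijection $Z_t\to Z_v$. For $u+a\le t<v-2a$, let $m_t\zeta$ be the label reached from $\iota_t(\zeta)$ by an acquisition followed by $2a$ idle periods. For other $t\in J$, let $m_t$ be the identity. Properties (a)–(c) then hold for every window in $J$ that has $\ell\ge2a$ and is neither the first nor the last of its length in $J$.

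**Frequencies in a rigid interval.** Let $h=4\log_2n$, and let $t$ be uniform in $J$. Write $\mu_j$ for the empirical distribution of the maps on the dyadic interval of length $2^j$ containing $t$. As $j$ decreases, $\mu_j$ is a martingale of Euclidean norm at most one. Therefore
$$\sum_{j=h}^{iH}\mathbb E\|\mu_{j-h}-\mu_j\|^2=\sum_{j=h}^{iH}\big(\mathbb E\|\mu_{j-h}\|^2-\mathbb E\|\mu_j\|^2\big)\le h.$$
Conditional on a window of length $2^j$ that violates (d), the mean of $\|\mu_{j-h}-\mu_j\|^2$ is at least $n^{-6}$. So the fractions of windows violating (d) sum, over $j$, to at most $hn^6$.

**Counting.** Consider the $H$ lengths $2^j$ with $(i-1)H<j\le iH$. At most $h$ of them have $\ell<2a$. The fractions of windows that are first or last in $J$ sum to at most $3$. Hence, within a rigid $J$, the fractions of irregular windows at these lengths sum to at most $hn^6+h+3$.

Let $G=\lceil(B+\log_2n)/H\rceil$ and $T_0=2^{GH}$. Summing over $i\in[G]$, a random window is irregular with probability at most
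$$\frac{G(hn^6+h+3)+H2^HS(K+2)}B.$$
As $B\to\infty$, this tends to $(hn^6+h+3)/H$. Choose $H$ large, and then $B$ large. ∎

### A.3 Proof of Lemma 2

**Coupling.** Fix $b$ and put $p=2^{-b}$. Let $U_t$ be independent and uniform on $[0,1]$. Customer $k$, of type $(b,k)$, acquires the product in period $t$ exactly when $U_t\le p\psi_k(\tau^k_t)$. The histories then satisfy $x^1\le\dots\le x^K$. Call $t$ an *opportunity* if $U_t\le p$. Acquisitions occur only at opportunities.

Let $W$ be regular, and let $E_W$ be the event that no opportunity occurs in the $\ell$ periods before $W$ and any two opportunities in $W$ are more than $\ell$ periods apart. Then
$$\mathbb P(E_W^c)\le\ell p+|W|\ell p^2\le2n^{-2}.$$

Define a label process $\boldsymbol\zeta_t$ on $W$. If no opportunity occurs in the preceding $\ell$ periods, start it at the customers' labels from (a). Otherwise, start it at a fixed tuple. In period $t$, apply $m_t$ to coordinate $k$ exactly when $U_t\le p\psi_k(d(\zeta_t^k))$. Let $\lambda_t$ be the law of $\boldsymbol\zeta_t$, and let $\sigma_W$ be the average of $\lambda_t$ over $W$.

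On $E_W$, induction using (a)–(c) shows that customer $k$ is in state $\iota_t(\zeta_t^k)$ at every $t\in W$ preceded by $\ell$ periods without an opportunity. This includes every opportunity in $W$.

**Part 1.** On $E_W$, the customers and the label process make the same paid purchases. The label process's version of $\mathrm{Rev}(W)$ is exactly $\mathbb E_{\sigma_W}[r]$. The number of opportunities in $W$ has second moment at most $n^2+n$. By Cauchy–Schwarz, the discrepancy is $O\big(n^{-1}\sqrt{(n^2+n)\mathbb P(E_W^c)}\big)=O(1/n)$.

**Part 2.** We have $\lambda_{t+1}-\lambda_t=p\lambda_t(P_{m_t}-I)$. Summing over $W$ and using $p|W|=n$ gives
$$\Big\|\frac1{|W|}\sum_{t\in W}\lambda_t(P_{m_t}-I)\Big\|_1\le\frac2n.$$
Within a piece, $\lambda_t$ varies by $O(\ell p)=O(n^{-3})$. By (d), the average of $P_{m_t}$ over a piece is $P_{\mu_W}+O(1/n)$. Part 2 follows.

**Part 3.** Fix $k<K$ and put $\Lambda=2S^Kn^2+1$. Call a regular window *open* if $E_W$ holds and it contains a run of $\Lambda$ consecutive pieces, with no opportunity, during which $\boldsymbol\zeta_t$ is $k$-exploitable by $\mathcal A_W$.

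In one such run of every open window, modify the realized histories as follows. Repeat the exploiting sequence of maps $n^2$ times. For its $i$-th map $m$, choose a period $t$ in the $2i$-th piece of the run with $m_t=m$, and insert an acquisition at $t$ into all $K$ histories.

Each insertion is preceded and followed by an idle piece. By (b) and (c), the customers follow the exploiting sequence, and they finish the run in the same states as without the insertions. All states and free items outside these runs are therefore unchanged. Each open window lowers $F_T(x^{k+1})-F_T(x^k)$ by at least $n^2$.

The modified histories are still ordered, so penalty-freeness keeps this difference nonnegative. Originally it was at most the number of opportunities in $[T]$. Thus the expected number of open windows is at most $pT/n^2$. This is a $1/n$ fraction of the $pT/n$ windows of scale $b$.

Finally, suppose $\boldsymbol\zeta_t$ is $k$-exploitable at some $t\in W$. Then $W$ is open unless $E_W$ fails, $t$ lies in the last $\Lambda$ pieces, or an opportunity occurs in the $\Lambda$ pieces starting with the one that contains $t$. Averaging over $t$,
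$$\sigma_W(k\text{-exploitable})\le\mathbb P(W\text{ open})+2n^{-2}+\Lambda n^{-4}+\Lambda n^{-3}.$$
Average over windows and scales, and sum over $k$. ∎

### A.4 Proof of Lemma 3

Let $Q$ be the transition matrix on $Z$ that applies a map drawn from $\mu$. Let $g(\zeta)$ be the expected long-run fraction of steps with $d=0$ under $Q$, starting from $\zeta$.

**Higher types get more free items.** Take $\boldsymbol\zeta\in\operatorname{supp}\sigma$, and apply $M$ independent maps from $\mu$ to all coordinates. Each such step has positive probability under $P_\mu$, so the walk stays in $\operatorname{supp}\sigma$.

Successively erasing cycles decomposes the walk into cycles of length at most $S^K$ and a path of length less than $S^K$. No tuple in $\operatorname{supp}\sigma$ is exploitable, so no cycle gives coordinate $k$ more free items than coordinate $k+1$. Over the whole walk, the excess is at most $S^K$. Taking expectations, dividing by $M$, and letting $M\to\infty$ gives
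$$g(\zeta^1)\le\dots\le g(\zeta^K).\tag{6}$$

**Revenue from one type.** Under $P_\mu$, coordinate $k$ is a Markov chain with matrix $I+\operatorname{diag}(\psi_k\circ d)(Q-I)$. Hence, for the marginal $\sigma_k$, the measure $\psi_k(d(\zeta))\sigma_k(\zeta)$ is $Q$-invariant. It is therefore supported on the recurrent classes of $Q$. On each class $D$, it is proportional to the stationary law $\nu$ of $D$, and $g$ equals the constant $\nu(d=0)$.

By (5), between two visits to $\{d=j\}$, for $j\in[K]$, the chain visits $\{d=0\}$. So $\nu(d=j)\le g$, and $\nu(d>k)\ge1-(k+1)g$. For each class of positive $\sigma_k$-mass,
$$\mathbb E_{\sigma_k}\big[\delta^{k-K}\psi_k(d)\mathbf 1\{d>0\}\,\big|\,D\big]=\frac{1-g}{\nu(d\le k)+\nu(d>k)/\delta}\le u_k(g),$$
where $u_k(g)=\sqrt\delta$ if $(k+1)g<1-\sqrt\delta$, and $u_k(g)=1-g$ otherwise. Consequently, $\mathbb E_\sigma[r]\le\mathbb E_\sigma\sum_kw_ku_k(g(\zeta^k))$.

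**Summing over types.** Fix $\boldsymbol\zeta\in\operatorname{supp}\sigma$, and let $j$ be the first index with $(j+1)g(\zeta^j)\ge1-\sqrt\delta$. If there is none, the sum equals $2\sqrt\delta$. Otherwise, $u_k=\sqrt\delta$ for $k<j$, and (6) gives $u_k\le j/(j+1)+\sqrt\delta$ for $k\ge j$. The sum is then at most
$$\frac j{j+1}\sum_{k\ge j}w_k+2\sqrt\delta=1+2\sqrt\delta.\qquad∎$$

## Appendix B. Section 4 Omitted Proofs

### B.1 Proof of Theorem 2

**Devaluation-freeness.** Every cap in season $j$ is at most $\underline F_{j+1}$. Caps are therefore non-decreasing, and $F$ never exceeds the cap. A card that is unfinished at the end of a season has $F<\underline F_{j+1}$, so its distance drops to zero. Within a season, a card's distance falls by one with each purchase. A distance of zero persists until redemption. This proves (3), and shows that $0\le c\le N_j$ whenever $N_j-c$ is displayed.

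**Penalty-freeness.** Let $x\ge x'$, and use primes for quantities along $x'$. While all past test outcomes agree, the two histories have the same floor, cap and card length. We check that $(F,c)\ge(F',c')$ in lexicographic order during this time.

Neither pair ever decreases, so it suffices to consider a period with $x_t=x'_t=1$.

- If $F>F'$, the new primed pair is at most $(F'+1,0)\le(F,c)$.
- If $F=F'$ is below the floor, both pairs become $(F+1,0)$. If it is at the cap, neither changes.
- If $F=F'$ is in the remaining range, equal pairs remain equal. If $c>c'$, the primed pair becomes $(F,c'+1)\le(F,c)$.

Once a test outcome has differed, every later season has $Y_j\ge Y'_j+1$. Also $a_i\ge a'_i$ for all $i$, because $\hat\phi_i(0)$ is monotone in the outcomes. Since $a'_j\le j$,
$$\underline F_j\ge\underline F'_j+j\ge\overline F'_t.$$
Suppose $F=F'$ and $x'$ receives a free item. Then $F=F'<\overline F'_t\le\underline F_j$, so $x$ receives one too. Hence $F\ge F'$ at all times.

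**Concentration.** Put $s_n=1/\phi(n)$. All statements below hold almost surely.

Apply Azuma's inequality to $\sum_t(x_t-\phi(n))\mathbf 1\{\tau_t=n\}$, for each $n\in\{0,1,2\}$ and each interval within season $j$. By the Borel–Cantelli lemma, these sums are eventually at most $j^{2/3}$ in absolute value. Uniformly over such intervals,
$$\text{time at distance }n\ =\ s_n\cdot(\text{acquisitions at distance }n)+o(j).\tag{7}$$
By the martingale strong law, $\hat\phi_j(n)\to\phi(n)$ whenever all but finitely many tests with target $n$ display distance $n$. Tests with target $0$ always do. Hence $a_j=(\phi(0)/3+o(1))j$ in ordinary seasons.

**The backlog clears.** Let $D_j=(\underline F_j-F)^+$ at the end of season $j$. Let $\chi_j$ indicate that $j-1$ is a square. Since $Y_j\le\sqrt j$,
$$\underline F_j-\underline F_{j-1}\le(\phi(0)/3+o(1))j+j\chi_j.$$
If $D_j>0$, all of season $j$ was spent at distance zero. So (7) gives, for large $j$,
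$$D_j\le\big(D_{j-1}-\phi(0)j/2+j\chi_j\big)^+.$$
The gaps between squares diverge. Thus, eventually, $D_j=0$ except possibly in the first $\lceil2/\phi(0)\rceil$ seasons after each test.

Call season $j$ *good* if $D_{j-1}=0$ and $\chi_j=0$. Good ordinary seasons occupy a $1-o(1)$ fraction of time, and all sufficiently late test seasons are good. By (7), in a good season $F$ reaches the floor within $(1/3+o(1))j$ periods. All late tests therefore display their targets, and $\hat s_n\to s_n$ for $n=0,1,2$.

The two switching conditions cannot both hold infinitely often, since $s_0>0$. So $N$ is eventually constant.

**Case 1: eventually $N=1$.** Then $s_2\ge s_0+s_1$. This gives $C(N')\ge N'(s_0+s_1)$ for every $N'\ge1$, so $R^*=1/(s_0+s_1)$.

In a good ordinary season, the customer either completes $a_j$ cards or spends at least $(2/3-o(1))j$ periods on cards. By (7) and $s_1\ge s_0$, she pays at least
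$$j\min\Big\{\frac1{3s_0},\ \frac2{3(s_0+s_1)}\Big\}-o(j)=\tfrac23R^*j-o(j).$$

**Case 2: eventually $N=2$.** Then $s_2\le2s_0+s_1$, so $R(1)\le2/(s_1+s_2)$. For $N'\ge2$, monotonicity gives $C(N')\ge N'(s_1+s_2)/2$. Hence $R^*\le2/(s_1+s_2)$.

Reaching the cap in a late ordinary season requires $a_j$ complete cards. By (7), these take at least $3s_0a_j-o(j)=j-o(j)$ periods. Test seasons occupy $o(T)$ of the first $T$ periods. The total time at distance $\infty$ is therefore $o(T)$.

Also $F_T\le\overline F_T=(\phi(0)/3+o(1))T$, so the time at distance zero is at most $(1/3+o(1))T$. At least $(2/3-o(1))T$ periods are thus spent at distances one and two. In each late season, the numbers of purchases at these two distances differ by at most one. By (7), revenue is at least
$$\big(\tfrac23-o(1)\big)T\cdot\frac2{s_1+s_2}\ \ge\ \big(\tfrac23R^*-o(1)\big)T.$$

In both cases, the limit inferior of average revenue is at least $\frac23R^*$ almost surely. Fatou's lemma gives the bound in expectation. Proposition 1 then yields $\mathrm{VoP}(\mathcal{PF})=3/2$. ∎

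## Appendix C. Section 5 Omitted Proofs

### C.1 Proof of Theorem 3

**The ladder.** Let $\beta=4L\log_2L$ and $\kappa_n=\lceil\beta/n\rceil$. The ladder consists of segments $n=1,\dots,L-1$, followed by a top rung with card length $L$. Segment $n$ has $\kappa_n+1$ rungs with card length $n$, followed by $\kappa_n+1$ rungs with card length $n+1$. Let $N_i$ be the card length on rung $i$, and fix $0<\eta\le1/L$.

A *round* on rung $i$ begins with an ordinary BNGO card of length $N_i$. In each period of this card, except on the top rung, a flag is raised with probability $\eta$. At redemption:

- If no flag was raised, the customer moves down one rung with probability $\eta N_i$, unless she is at the bottom.
- If a flag was raised in segment $n$, she receives a test card. It displays $n+1$ for one period, drops to $n$ whatever she does, and then proceeds normally. On redeeming it, she moves up one rung if she bought in its first period.

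This satisfies (3). There are $O(L\log^2L)$ rungs. Rung $i$ needs $O(N_i)$ states, for a total of $O(L^2\log L)$.

**Stationary behavior.** Across rounds, the rung is an irreducible birth–death chain. Fix $L$ and let $\eta\to0$. The following hold up to factors $1+o(1)$, uniformly over $\phi\ge\phi_{\min}$, because card durations have uniformly bounded second moments.

A round on rung $i$ has mean length $C(N_i)$ and mean revenue $N_i$. The up probability in segment $n$ is $\eta C(N_i)\phi(n+1)$, and the down probability is $\eta N_i$. By detailed balance and the renewal-reward theorem, the long-run revenue is $(1+o(1))\sum_i\theta_iR(N_i)/\sum_i\theta_i$, where
$$\frac{\theta_{i+1}}{\theta_i}=\frac{\phi(n+1)}{R(N_{i+1})}\qquad\text{for }i\text{ in segment }n.$$
In segment $n$, the first $\kappa_n$ of these ratios equal $r_n=\phi(n+1)/R(n)$. The other $\kappa_n+2$ equal $q_n=\phi(n+1)/R(n+1)$.

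**The peak.** From $C(n+1)=C(n)+1/\phi(n+1)$,
$$\frac{R(n+1)}{R(n)}=1+\frac{1-1/q_n}n,\qquad\frac{R(n)}{R(n+1)}=1+\frac{1/r_n-1}{n+1}.\tag{8}$$
So $r_n-1$, $q_n-1$ and $R(n+1)-R(n)$ have the same sign. Also $r_{n+1}\le q_n$, since $\phi$ is non-increasing.

Let $N^\circ$ be the first $n<L$ with $r_n\le1$, or $L$ if there is none. Then $N^\circ$ maximizes $R$ over $[L]$, and $R(N^\circ)\ge\frac L{L+1}R^*$ by (1). The weights $\theta_i$ increase up to the first rung of segment $N^\circ$ (the top rung if $N^\circ=L$), and do not increase thereafter. Normalize this peak weight to one.

**Decay away from the peak.** Put $\Delta_n=|\ln(R(n+1)/R(n))|$. For $n<N^\circ$, (8) gives $\ln q_n\ge1-1/q_n\ge n\Delta_n$. For $n\ge N^\circ$, it gives
$$1/r_n\ge1+n\Delta_n\ge2^{\,n\min\{\Delta_n,1/L\}},$$
using $1+u\ge2^u$ on $[0,1]$. Thus $q_n^{-\kappa_n}$ in the first case, and $r_n^{\kappa_n}$ in the second, is at most $2^{-\beta\min\{\Delta_n,1/L\}}$.

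Now consider a rung with card length $N$. Its weight is at most $\prod_{n=N}^{N^\circ-1}q_n^{-\kappa_n}$ if $N<N^\circ$, and at most $\prod_{n=N^\circ}^{N-1}r_n^{\kappa_n}$ if $N>N^\circ$. If $R(N)<e^{-1/L}R(N^\circ)$, the corresponding $\Delta_n$ sum to more than $1/L$. The weight is then at most $2^{-\beta/L}=L^{-4}$.

All such rungs together have weight $O(L^{-3}\log^2L)$, while the total weight is at least one. Every other rung earns at least $e^{-1/L}\frac L{L+1}R^*$. Choosing $\eta$ small in terms of $L$ and $\phi_{\min}$ proves the revenue bound.

The number of states does not depend on $\phi_{\min}$, and every instance has some $\phi_{\min}>0$. Taking $L$ of order $\sqrt{S/\log S}$ gives $\mathrm{VoP}(\mathcal P_S)\le1+O(\sqrt{\log S/S})$. The type $\phi\equiv1$ shows that $\mathrm{VoP}(\mathcal P_S)\ge1$. ∎
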